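# A short proof of weak convergence for a corrected subgradient extragradient method for mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Farid's weak convergence theorem for a subgradient extragradient method, which seeks a common solution of a mixed equilibrium problem and a fixed point problem in a Hilbert space. The theorem is false as printed. We prove its full conclusion under the original monotonicity and continuity assumptions, provided that a common solution exists, the parameters stay away from the ends of their ranges, and two inclusions used tacitly in the original proof hold. With a corrected auxiliary set, these inclusions need not be assumed. The proof treats the two problems as one monotone equilibrium problem. It uses neither Opial's condition, the demiclosedness principle, nor maximal monotonicity.

**Keywords.** Mixed equilibrium problem; Fixed point problem; Subgradient extragradient method; 2-monotone bifunction; Weak convergence.

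**2020 Mathematics Subject Classification.** 47J25, 49J40, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For bifunctions $F,\phi$ and a mapping $A$, the *mixed equilibrium problem* (MEP) asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge 0,\quad\forall y\in C. \tag{1.1}$$

The case $\phi=0$, $A=0$ is the equilibrium problem of Blum and Oettli [3], and the case $F=\phi=0$ is a variational inequality. Given also a nonexpansive mapping $S$, we look for a point of

$$\Gamma=\{x\in C:\ x\text{ solves (1.1) and }Sx=x\}.$$

In 1976, Korpelevich [10] proposed the extragradient method for variational inequalities. In 2006, Nadezhkina and Takahashi [12] combined it with a fixed point iteration. In 2011, Censor, Gibali and Reich [5] replaced its second projection by a projection onto a half-space. In 2019, Farid [7] carried their scheme over to (1.1):

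$$\left.\begin{aligned}
y^n&=T_{r_n,C}(x^n-r_nAx^n),\\
Q_n&=\{w\in H:\langle x^n-r_nAx^n-y^n,w-y^n\rangle\le0\},\\
t^n&=T_{r_n,Q_n}(x^n-r_nAy^n),\\
x^{n+1}&=\alpha_nx^n+(1-\alpha_n)St^n,
\end{aligned}\right\}\tag{1.2}$$

where $T_{r,K}$ is the resolvent defined in (2.4) below. The main result [7, Theorem 3.3] concerns a 2-monotone $F$, a generalized skew-symmetric $\phi$ and a monotone $L$-Lipschitz $A$. It asserts that, for $0<r_n<1/L$ and $0<\alpha_n<1$,

$$x^n\rightharpoonup u^*,\qquad y^n\rightharpoonup u^*,\qquad P_\Gamma x^n\to u^*\qquad\text{for some }u^*\in\Gamma. \tag{1.3}$$

The same is asserted for $S=I$, $\alpha_n=0$ in [7, Theorem 3.2]. (The abstract of [7] speaks of strong convergence, but its theorems claim (1.3).)

These statements are false as printed, even when $\Gamma\neq\emptyset$, and we make two corrections.

- The parameters are kept away from the ends of their ranges, as in [12]. Example 3.2 shows that none of the four bounds can simply be omitted.
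- The proof in [7] tests the inequality defining $t^n$ at a solution, and the inequality defining $y^n$ at $t^n$. It thus presupposes $\Gamma\subseteq Q_n$ and $t^n\in C$. Example 3.1 shows that the first inclusion can fail, and (1.3) with it. We prove (1.3) for (1.2) whenever both inclusions hold. We also prove it without assuming them when $Q_n$ is replaced by $C$ or, for data defined on all of $H$, by a corrected half-space.

The proofs in [5, 7, 12] show by two separate arguments that a weak cluster point solves the two problems. They rely on the demiclosedness principle, Opial's condition, a lemma on convex combinations of sequences and a lemma on Fejér monotone sequences, together with maximal monotonicity or properties of resolvents. Here we add $I-S$ to $A$ and describe $\Gamma$ by a single family of convex inequalities. This description shows that $\Gamma$ is closed and convex, and it places every weak cluster point in $\Gamma$ by one passage to the limit. The projection inequality then gives all three assertions of (1.3) together.

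The ingredients have earlier sources. Lemma 2.1 combines Minty's argument [11] (see [3] for bifunctions) with Browder's observation that $I-S$ is monotone [4]. The idea of adding bifunctions that have a common solution appears in [13]; see [8] for its limitations. The summation in Theorem 3.1 is the usual one for extragradient methods, and is applied to 3-cyclically monotone operators in [15] and [16, Remark 2.6]. The Cauchy argument for $P_\Gamma x^n$ comes from [1, 14], and the corrected half-space is modelled on that of Hieu [9]. Our contribution is the shorter route through these ideas, the corrected statement and the counterexamples.

Section 2 contains the assumptions and the description of $\Gamma$. Section 3 contains the algorithm, its analysis and the examples. Section 4 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence. For a nonempty closed convex set $K$, $x\in H$ and $w\in K$, the metric projection satisfies

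$$\langle x-P_Kx,w-P_Kx\rangle\le0,\quad\text{equivalently,}\quad\|x-P_Kx\|^2+\|P_Kx-w\|^2\le\|x-w\|^2. \tag{2.1}$$

For $x,y\in H$ and $\alpha\in[0,1]$,

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.2}$$

Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions are weakly lower semicontinuous.

In [7] the data are given only on $C$, although (1.2) may evaluate them elsewhere. We therefore let them be given on a closed convex set $E$ with $C\subseteq E\subseteq H$, and read $T_{r_n,Q_n}$ as $T_{r_n,Q_n\cap E}$. For $E=C$, the following are the assumptions of [7].

**Condition 2.1.** The mappings $F,\phi:E\times E\to\mathbb R$, $A:E\to H$ and $S:E\to E$ satisfy the following for all $x,y,z\in E$.

1. $F(x,x)=0$, and $F$ is *2-monotone*: $F(x,y)+F(y,z)+F(z,x)\le0$.
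2. $F(x,\cdot)$ is convex and lower semicontinuous, and $F(\cdot,y)$ is *hemi-upper semicontinuous*: $\limsup_{s\downarrow0}F(x+s(z-x),y)\le F(x,y)$.
3. $\phi$ is weakly continuous, convex in its first argument, and *generalized skew-symmetric*:
$$\phi(x,x)-\phi(x,y)+\phi(y,y)-\phi(y,z)+\phi(z,z)-\phi(z,x)\ge0.$$
4. $A$ is monotone on $C$ and $L$-Lipschitz on $E$, where $L>0$, and $S$ is nonexpansive.

Convexity has its usual meaning, as in the proofs of [7]; the inequality displayed in Condition 2.1(5) there is reversed.

Put $G(x,y)=F(x,y)+\phi(y,x)-\phi(x,x)$. Then $G$ has properties 1 and 2. In particular, generalized skew-symmetry for the triple $(x,z,y)$ and 2-monotonicity of $F$ give

$$G(x,y)+G(y,z)+G(z,x)\le0. \tag{2.3}$$

Taking $z=y$ shows that $G$ is *monotone*: $G(x,y)+G(y,x)\le0$.

For $r>0$, $v\in H$ and a nonempty closed convex $K\subseteq E$, let $T_{r,K}v$ be the point $p\in K$ such that

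$$rG(p,w)+\langle p-v,w-p\rangle\ge0,\quad\forall w\in K. \tag{2.4}$$

Such a point exists and is unique for every monotone bifunction that vanishes on the diagonal and has property 2 [6, Lemma 2.12]. This fact only ensures that the iterates exist. The convergence proof uses nothing about $T_{r,K}$ beyond (2.4).

Finally, define

$$\Psi(x,y)=G(x,y)+\langle Ax+x-Sx,\,y-x\rangle,\qquad x,y\in C.$$

Both $A$ and $I-S$ are continuous and monotone on $C$. Hence $\Psi$ is monotone, vanishes on the diagonal and has property 2.

**Lemma 2.1.** *If Condition 2.1 holds and $\Gamma\ne\emptyset$, then*

$$\Gamma=\{z\in C:\ \Psi(w,z)\le0\ \ \forall w\in C\}.$$

*In particular, $\Gamma$ is closed and convex.*

*Proof.* If $z\in\Gamma$, then $\Psi(w,z)\le-\Psi(z,w)\le0$ for all $w\in C$.

Conversely, let $z$ lie in the set on the right. For $w\in C$ and $s\in(0,1]$, put $w_s=z+s(w-z)$. Then

$$0=\Psi(w_s,w_s)\le s\Psi(w_s,w)+(1-s)\Psi(w_s,z)\le s\Psi(w_s,w).$$

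Dividing by $s$ and letting $s\downarrow0$ gives $\Psi(z,w)\ge0$. This is (1.1) once we know that $Sz=z$. Take $u\in\Gamma$. By monotonicity,

$$G(z,u)+\langle Az,u-z\rangle\le-G(u,z)-\langle Au,z-u\rangle\le0.$$

Thus $\Psi(z,u)\ge0$ yields

$$0\le2\langle z-Sz,u-z\rangle=\|Sz-u\|^2-\|z-u\|^2-\|z-Sz\|^2\le-\|z-Sz\|^2,$$

so $Sz=z$. The last assertion holds because each $\Psi(w,\cdot)$ is convex and lower semicontinuous. □

## 3. Main results

We leave the auxiliary set free, so that one proof covers (1.2) and its corrections.

**Algorithm 3.1.**

*Initialization:* Take $x^0\in E$, $r_n>0$ and $\alpha_n\in[0,1)$.

*Iterative step:* Compute $y^n=T_{r_n,C}(x^n-r_nAx^n)$, select a nonempty closed convex set $K_n\subseteq E$, and put

$$t^n=T_{r_n,K_n}(x^n-r_nAy^n),\qquad x^{n+1}=\alpha_nx^n+(1-\alpha_n)St^n.$$

By (2.4), every $w\in C$ satisfies

$$r_nG(y^n,w)+\langle y^n-x^n+r_nAx^n,\,w-y^n\rangle\ge0. \tag{3.1}$$

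We call $K_n$ *admissible* if $\Gamma\subseteq K_n$ and (3.1) also holds for $w=t^n$. For instance, $K_n=C$ is always admissible.

**Theorem 3.1.** *Let Condition 2.1 hold, let $u\in\Gamma$, and let $K_n$ be admissible. Then*

$$\|t^n-u\|^2\le\|x^n-u\|^2-\|x^n-y^n\|^2-\|y^n-t^n\|^2+2r_nL\|x^n-y^n\|\,\|y^n-t^n\|. \tag{3.2}$$

*Proof.* We drop the index $n$. We have

$$\begin{aligned}
0&\le rG(u,y)+r\langle Ay,y-u\rangle,\\
0&\le rG(y,t)+\langle y-x+rAx,t-y\rangle,\\
0&\le rG(t,u)+\langle t-x+rAy,u-t\rangle.
\end{aligned}$$

The first line holds because $u$ solves (1.1) and $A$ is monotone on $C$. The second is (3.1) at $t$. The third is the inequality defining $t$, tested at $u\in K_n$. Adding them and using (2.3), we get

$$\begin{aligned}
0&\le2\langle y-x,t-y\rangle+2\langle t-x,u-t\rangle+2r\langle Ax-Ay,t-y\rangle\\
&=\|x-u\|^2-\|t-u\|^2-\|x-y\|^2-\|y-t\|^2+2r\langle Ax-Ay,t-y\rangle.
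\end{aligned}$$

The last term is at most $2rL\|x-y\|\,\|y-t\|$. □

**Theorem 3.2.** *Let Condition 2.1 hold, let $\Gamma\neq\emptyset$, and suppose that, for constants $a,b,c,d$ and all $n$,*

$$0<a\le r_n\le b<1/L,\qquad0\le c\le\alpha_n\le d<1,\qquad\text{where }c>0\text{ unless }S=I. \tag{3.3}$$

*If every $K_n$ in Algorithm 3.1 is admissible, then $\{x^n\}$ and $\{y^n\}$ converge weakly to the same point $u^*\in\Gamma$, and $P_\Gamma x^n\to u^*$.*

*Proof.* Let $u\in\Gamma$. Combine (2.2), $\|St^n-u\|\le\|t^n-u\|$, (3.2) and $2\xi\eta\le\xi^2+\eta^2$ to get

$$\|x^{n+1}-u\|^2\le\|x^n-u\|^2-(1-d)\Big[(1-bL)\big(\|x^n-y^n\|^2+\|y^n-t^n\|^2\big)+c\|x^n-St^n\|^2\Big].$$

So $\|x^n-u\|$ is nonincreasing and the bracket tends to $0$. In particular, $\{x^n\}$ and $\{y^n\}$ are bounded and have the same weak cluster points, which lie in $C$. Also $y^n-Sy^n\to0$. This is trivial if $S=I$, and otherwise it follows from

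$$\|y^n-Sy^n\|\le\|y^n-x^n\|+\|x^n-St^n\|+\|t^n-y^n\|.$$

Consequently

$$e^n:=\frac{x^n-y^n}{r_n}+(Ay^n-Ax^n)+(y^n-Sy^n)\to0.$$

Inequality (3.1) says exactly that $\Psi(y^n,w)\ge\langle e^n,w-y^n\rangle$. By monotonicity,

$$\Psi(w,y^n)\le\langle e^n,y^n-w\rangle\to0,\quad\forall w\in C.$$

Since $\Psi(w,\cdot)$ is weakly lower semicontinuous, Lemma 2.1 shows that every weak cluster point lies in $\Gamma$.

Now put $p^n=P_\Gamma x^n$ and $\delta_n=\|x^n-p^n\|$. For $m\ge n$, (2.1) and the decrease of the distances to $p^n\in\Gamma$ give

$$\delta_m^2+\|p^m-p^n\|^2\le\|x^m-p^n\|^2\le\delta_n^2.$$

Hence $\{\delta_n\}$ converges and $\{p^n\}$ is a Cauchy sequence, with limit $u^*\in\Gamma$. If $x^{n_k}\rightharpoonup z$, then $z\in\Gamma$, and (2.1) gives

$$\|z-u^*\|^2=\lim_{k\to\infty}\langle x^{n_k}-p^{n_k},z-p^{n_k}\rangle\le0.$$

Thus $u^*$ is the only weak cluster point of the bounded sequences $\{x^n\}$ and $\{y^n\}$, so both converge weakly to it. □

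The first corollary is the corrected form of [7, Theorems 3.2 and 3.3] for the original scheme.

**Corollary 3.1.** *Assume Condition 2.1, $\Gamma\neq\emptyset$ and (3.3). The sequences generated by (1.2) from $x^0\in E$ satisfy (1.3) in each of the following cases:*

(i) *$\Gamma\subseteq Q_n$ and $t^n\in C$ for all $n$ (the latter is automatic if $E=C$);*

(ii) *$F=\phi=0$.*

*Proof.* The set $K_n=Q_n\cap E$ is admissible. In case (i) this is immediate. In case (ii), inequality (3.1) means $w\in Q_n$. Hence $C\subseteq Q_n$, and (3.1) holds at $t^n$. □

The second corollary makes no assumption on the iterates. To retain a half-space step, let $E=H$. We use the standard optimality condition [2]: if a convex lower semicontinuous $f:H\to\mathbb R$ attains its minimum over $C$ at $y$, then some $g\in\partial f(y)$ satisfies $\langle g,w-y\rangle\ge0$ for all $w\in C$. The left side of (3.1) attains its minimum over $C$ at $w=y^n$. So there is a subgradient $g^n$ of $G(y^n,\cdot)$ at $y^n$ such that

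$$C\subseteq\widetilde Q_n:=\{w\in H:\langle x^n-r_nAx^n-r_ng^n-y^n,\,w-y^n\rangle\le0\}. \tag{3.4}$$

This differs from $Q_n$ only by the term $r_ng^n$, which vanishes when $F=\phi=0$.

**Corollary 3.2.** *Assume Condition 2.1, $\Gamma\neq\emptyset$ and (3.3). Then Algorithm 3.1 satisfies (1.3) if $K_n=C$ for all $n$, and also if $E=H$ and $K_n=\widetilde Q_n$ is chosen as in (3.4).*

*Proof.* Only the admissibility of $\widetilde Q_n$ needs checking. We have $\Gamma\subseteq C\subseteq\widetilde Q_n$, and $t^n\in\widetilde Q_n$ gives

$$r_nG(y^n,t^n)\ge r_n\langle g^n,t^n-y^n\rangle\ge\langle x^n-r_nAx^n-y^n,t^n-y^n\rangle.$$

This is (3.1) at $t^n$. □

**Remark 3.1.** The last term of (3.2) is at most $r_n^2L^2\|x^n-y^n\|^2+\|y^n-t^n\|^2$. For admissible sets we thus obtain

$$\|t^n-u\|^2\le\|x^n-u\|^2-(1-r_n^2L^2)\|x^n-y^n\|^2,$$

which is the estimate of [7, Theorem 3.1], without inverse strong monotonicity. The two corollaries of [7], corrected in the same way, are the case $\phi=0$, $S=I$, $\alpha_n=0$.

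It remains to show that corrections are needed. In both examples $C=E=H$, so there is no ambiguity about domains.

**Example 3.1** (the half-space $Q_n$). Let $H=\mathbb R^2$, $\phi=0$, $F(x,y)=y_2-x_2$ and $Ax=(-x_2,x_1-1)$. These data satisfy Condition 2.1 with $L=1$, and $0$ is the only solution of (1.1). Here $T_{r,K}v=P_K(v-(0,r))$. One step of (1.2) from $x$ gives

$$y=(x_1+rx_2,\ x_2-rx_1),\qquad Q=\{w:w_2\le y_2\},$$

$$t=\big((1-r^2)x_1+rx_2,\ \ x_2-rx_1-r^2\max\{x_2,0\}\big). \tag{3.5}$$

(a) Take $r_n=\alpha_n=\frac12$ and $x^0=(0,-2)$. Then $y^0=t^0=(-1,-2)$ and $0\notin Q_0$. The linear mapping $Sw=\frac15\langle w,t^0\rangle x^0$ has norm $2/\sqrt5<1$, so $\Gamma=\{0\}$. But $St^0=x^0$, and therefore $x^n=x^0\notin\Gamma$ for all $n$. Thus [7, Theorem 3.3] fails even with constant parameters.

(b) Take $S=I$, $\alpha_n=0$ and $x^0=(-4,0)$. By (3.5), the step sizes $1,1,1,1,\frac12$ produce

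$$(-4,0)\mapsto(0,4)\mapsto(4,0)\mapsto(0,-4)\mapsto(-4,-4)\mapsto(-5,-2).$$

By continuity, for some $s\in(0,1)$ the step sizes $s,s,s,s,\frac12$ lead to a point $(p,q)$ with $p<-4<q<0$. A sixth step of size $q/p\in(0,1)$ leads to $(p,0)=\lambda x^0$, where $\lambda>1$. The map (3.5) is positively homogeneous, so repeating these six step sizes gives $x^{6k}=\lambda^kx^0$. The sequence is unbounded, and [7, Theorem 3.2] fails although (3.3) holds.

**Example 3.2** (the parameters). Let $H=\mathbb R$, $F=\phi=0$, $L=1$ and $x^0=1$, so that $Q_n=\mathbb R$. If $A=S=I$, then $\Gamma=\{0\}$ and

$$x^{n+1}=\big(1-(1-\alpha_n)r_n(1-r_n)\big)x^n.$$

The limit is positive if any one of $\sum r_n$, $\sum(1-r_n)$ and $\sum(1-\alpha_n)$ is finite. If $A=0$ and $S=-I$, then again $\Gamma=\{0\}$, and $x^{n+1}=(2\alpha_n-1)x^n$. For $\alpha_n=2^{-n-2}$ this sequence does not converge.

## 4. Conclusions

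The convergence theorems of [7] are false in their printed form. Their full conclusion holds under Condition 2.1 when a common solution exists, the parameters satisfy (3.3), and the auxiliary sets are admissible. The set $C$ is always admissible, and so is the half-space (3.4) for data defined on $H$. The proof consists of one description of the common solution set, one sum of three inequalities and one projection argument, and it covers both algorithms of [7] at once.
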